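# The Price of Correct Correlation Signs in Learning Sign Constrained Linear Predictors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** *Sign constraints* on a linear predictor are often chosen from the known directions of the feature–label correlations. Even if every direction is correct, the constraints may exclude the best predictor. This paper determines how much can be lost. For the square error loss, the worst-case lost fraction of the attainable risk reduction equals the largest squared canonical correlation between a group of constrained features and all the other features. Sharp results are also given for smooth losses and for Gaussian classification. The fraction that constrained learning is guaranteed to retain is at most $\pi^2/4$ times the fraction guaranteed by simply rescaling the correlations. This constant is optimal. Unless P = NP, it is also the threshold for approximating the retained fraction in polynomial time.

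***key words:*** *sign constraints, empirical risk minimization, canonical correlation, diagonal scaling, hardness of approximation.*

## 1. Introduction

Given inputs $x_1,\dots,x_n\in\mathbb R^d$, convex losses $\phi_i$ and a constant $\lambda>0$, a linear predictor is commonly trained by minimizing

$$P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\phi_i(\langle w,x_i\rangle).\tag{1}$$

Takada et al. [13] developed dual coordinate ascent algorithms that minimize (1) under *sign constraints*. Their rule is to impose $w_h\ge0$ when the $h$th feature is known to correlate positively with the label, and $w_h\le0$ when it is known to correlate negatively. On small water quality datasets, this rule improved the accuracy.

However, a correlation describes one feature alone, whereas a weight describes that feature in the presence of the others. Their signs need not agree. This raises a question about the rule itself: *if all the correlation directions are correct, how much can the constraints cost?* We call the lost fraction of the attainable decrease of $P$ the *price*, and obtain three results on its worst case.

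First, the worst-case price is determined exactly. For a general loss it is characterized by one inequality. For the square error loss it equals $\rho^2$, where $\rho$ is the largest canonical correlation between a subset of the constrained features and all the remaining features. It can therefore be evaluated before any label is collected.

Second, constrained learning is compared with a predictor that only rescales the correlations by factors fixed in advance. The worst-case ratios of lost to retained decrease for the two predictors differ by a factor of at most $\pi^2/4\approx2.47$, in every dimension. The constant cannot be improved.

Third, semidefinite programming approximates this ratio within any factor above $\pi^2/4$, whereas every factor below $\pi^2/4$ is NP-hard to achieve.

Section 2 reviews earlier work, and Section 3 defines the price. Its exact value is given in Section 4, and its approximation is studied in Section 5. Section 6 treats classification and an example, and Section 7 concludes. The proofs are in the appendices.

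## 2. Related work

Constraints derived from correlation directions have been used in regression [8], in support vector machines [12], and with generic smooth losses [13]. The statistical theory of sign constrained least squares [10], [11] centers on true weights that satisfy the constraints. The uniLasso of Chatterjee et al. [5] takes its signs from univariate regressions. Its consistency theorem assumes that the univariate and multivariate signs agree, and its authors give an example in which disagreement roughly doubles the test error. No such agreement is assumed here.

The closest quantitative result is due to Bickel and Levina [3], who bounded the loss of the naive Bayes classifier by the Kantorovich inequality. That classifier obeys the sign constraints, so their argument bounds the price from above by a function of the condition number. To our knowledge, the exact price has not been studied.

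Section 5 relates two quantities of a positive definite matrix. One is the best condition number $\kappa$ attainable by diagonal scaling. The other is the largest factor $K$ by which changing signs of entries can stretch a vector in the associated norm. This comparison goes back to the literature on optimal scaling [1], [7], [9], and averaging over signs gives the classical bound $\sqrt\kappa\le K^2$. Tselishchev [14] proved a bound of the form $\sqrt\kappa\le2K$ in the setting of complex frames. He noted that Gaussian variables improve the constant, and left its best value open. Over the reals, the Gaussian argument gives $\sqrt\kappa\le\frac\pi2K$, as does the matrix cube theorem of Ben-Tal and Nemirovski [2].

We borrow this Gaussian idea. Our inequality is strictly stronger than both $\sqrt\kappa\le K^2$ and $\sqrt\kappa\le\frac\pi2K$ whenever $K>1$, it permits unconstrained features, and its constant is shown to be optimal. We also use two results as black boxes: a line search bound of de Klerk et al. [6] and a hardness theorem of Briët et al. [4].

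## 3. Price of sign constraints

Let $d\ge2$, and let the losses be differentiable. Define

$$b:=-\nabla P(0),\qquad Q(w):=P(w)-P(0)+\langle b,w\rangle.\tag{2}$$

With labels $y_i$, the square error, quadratic hinge and smoothed hinge losses give $b=\frac1n\sum_iy_ix_i$, and the log loss gives half of this vector. Thus, for a centered feature, $b_h$ has the sign of its correlation with the label. The decrease $P(0)-P(w)$ equals the *gain*

$$G_b(w):=\langle b,w\rangle-Q(w).\tag{3}$$

Let $\mathcal I\subseteq[d]$ be the non-empty set of constrained indices, and let $\mathcal I_0:=[d]\setminus\mathcal I$. Call $b$ *admissible* if $b_h\ne0$ for all $h\in\mathcal I$. The correct correlation directions then give the feasible region

$$\mathcal S_b:=\{w\in\mathbb R^d\mid\forall h\in\mathcal I,\ b_hw_h\ge0\}.\tag{4}$$

The *price* and the *worst-case price* are

$$p(b):=1-\frac{\max_{w\in\mathcal S_b}G_b(w)}{\max_{w\in\mathbb R^d}G_b(w)},\qquad p_\star:=\sup_{b\text{ admissible}}p(b),\tag{5}$$

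where $Q$ is held fixed in the supremum.

We use only that $Q$ is differentiable and strongly convex, with $Q(0)=0$ and $\nabla Q(0)=0$. The sample mean in (1) may therefore be replaced by an expectation. The signs in (4) are then the true correlation directions, and the price is an error that no amount of data removes.

Write $\langle u,v\rangle_H:=u^\top Hv$ and $\|w\|_H^2:=w^\top Hw$. For the square error loss,

$$Q(w)=\frac12\|w\|_H^2,\qquad H=\lambda I+\frac1n\sum_{i=1}^nx_ix_i^\top.\tag{6}$$

Every positive definite $H$ arises in this way. If the inputs span $\mathbb R^d$, every $b$ arises from some labels, so $p_\star$ is exactly the worst case over the labelings of those inputs. For other losses some vectors $b$ may not be realizable, and $p_\star$ is then an upper bound.

## 4. Exact worst-case price

For $A\subseteq[d]$, let $w_{-A}$ be $w$ with the entries in $A$ set to zero. Let $\mathrm{clip}_b(w)$ be $w$ with the entries that violate (4) set to zero.

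**Theorem 1:** For $\theta\in(0,1]$, the following are equivalent.

- (i) $p_\star\le1-\theta$.
- (ii) $Q(\theta w_{-A})\le\theta Q(w)$ for all $w\in\mathbb R^d$ and $A\subseteq\mathcal I$.
- (iii) $G_b(\theta\,\mathrm{clip}_b(w))\ge\theta G_b(w)$ for all $w\in\mathbb R^d$ and admissible $b$.

See Appendix A for the proof. By (iii), clipping and shrinking the unconstrained solution has the same worst-case guarantee as solving the constrained problem exactly.

For a positive definite $H$, the *canonical correlation* between $A$ and its complement is

$$\rho_A:=\max\bigl\{\langle u,v\rangle_H\bigm|\|u\|_H=\|v\|_H=1,\ \operatorname{supp}u\subseteq A,\ \operatorname{supp}v\subseteq[d]\setminus A\bigr\},\tag{7}$$

with $\rho_\emptyset=\rho_{[d]}:=0$. Let $E_A$ be the diagonal matrix with entries $-1$ on $A$ and $+1$ elsewhere. Using the spectral norm, define

$$\rho:=\max_{A\subseteq\mathcal I}\rho_A,\qquad K:=\max_{A\subseteq\mathcal I}\|H^{1/2}E_AH^{-1/2}\|.\tag{8}$$

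Positive definiteness implies $\rho<1$.

**Theorem 2:** If $Q(w)=\frac12\|w\|_H^2$, then

$$p_\star=\rho^2=\left(\frac{K^2-1}{K^2+1}\right)^2.\tag{9}$$

For a single constraint, $\mathcal I=\{h\}$, this is the squared multiple correlation $1-1/(H_{hh}(H^{-1})_{hh})$. In general, $p_\star=0$ if and only if $H_{hj}=0$ for all $h\in\mathcal I$ and $j\ne h$.

The formula extends to objectives whose curvature varies by a bounded factor, which includes (1) with any smooth convex losses.

**Theorem 3:** Let $H$ be positive definite and let $\beta\ge1$. If $Q-\frac12\|\cdot\|_H^2$ and $\frac\beta2\|\cdot\|_H^2-Q$ are convex, then

$$p_\star\le\left(\frac{\beta K^2-1}{\beta K^2+1}\right)^2.\tag{10}$$

For every $H$, $\mathcal I$ and $\beta$, some such $Q$ attains equality.

Theorems 2 and 3 are proved in Appendix B.

## 5. Approximations of the price

Formula (9) involves $2^{|\mathcal I|}$ subsets. They can be enumerated for a handful of features, but not for many. This section gives a tractable substitute (Subsection 5.1) and shows that its accuracy is the best possible (Subsection 5.2). Throughout, $Q(w)=\frac12\|w\|_H^2$.

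### 5.1 Rescaled correlations

Let $\mathcal W$ be the space of symmetric block diagonal matrices with a $1\times1$ block for each $h\in\mathcal I$ and one block for $\mathcal I_0$. Define

$$\kappa:=\min\{c\ge1\mid\exists W\in\mathcal W,\ W\preceq H\preceq cW\}.\tag{11}$$

For positive definite $W\in\mathcal W$, the predictor $W^{-1}b$ always lies in $\mathcal S_b$. In the worst case it loses the fraction $\|I-H^{1/2}W^{-1}H^{1/2}\|^2$ of the gain. The best $W$, which does not depend on the labels, brings this fraction down to the Kantorovich bound $\bar p:=(\kappa-1)^2/(\kappa+1)^2$.

We compare the two predictors by their ratios of lost to retained gain:

$$\Omega:=\frac{p_\star}{1-p_\star}=\frac{(K-1/K)^2}4,\qquad\bar\Omega:=\frac{\bar p}{1-\bar p}=\frac{(\sqrt\kappa-1/\sqrt\kappa)^2}4.\tag{12}$$

**Theorem 4:** For every positive definite $H$ and every $\mathcal I$,

$$\frac4{\pi^2}\,\bar\Omega\le\Omega\le\bar\Omega.\tag{13}$$

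Neither constant can be improved, even when $\mathcal I=[d]$.

See Appendix C for the proof. It follows that

$$\frac4{\pi^2}\bar p\le p_\star\le\bar p,\qquad1-\bar p\le1-p_\star\le\frac{\pi^2}4(1-\bar p).\tag{14}$$

Thus poor conditioning that cannot be scaled away always makes the constraints expensive for some labels.

With the increasing function $f(t):=t-1/t$, the left inequality in (13) reads $f(\sqrt\kappa)\le\frac\pi2f(K)$. For $K>1$, both $f(K^2)$ and $f(\frac\pi2K)$ exceed $\frac\pi2f(K)$. This is the improvement announced in Section 2.

### 5.2 Approximation threshold

An algorithm approximates a quantity *within a factor $c$* if it returns a number between that quantity and $c$ times it.

**Theorem 5:** Let the input be a rational positive definite matrix $H$ and a set $\mathcal I$. For every constant $c>\pi^2/4$, both $\Omega$ and $1-p_\star$ can be approximated within the factor $c$ in polynomial time. For every constant $1\le c<\pi^2/4$, approximating either within the factor $c$ is NP-hard, even when $\mathcal I=[d]$.

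See Appendix D for the proof.

## 6. Applications

### 6.1 Classification error

Let $y$ be uniform on $\{\pm1\}$, and let $x$ given $y$ follow $N(y\mu,H)$, where $\mu$ is admissible. If $\mu_h>0$, the $h$th feature is stochastically larger in the positive class, so the rule of [13] selects $\mathcal S_\mu$. The Bayes error is $\Phi(-\Delta)$, where $\Delta:=(\mu^\top H^{-1}\mu)^{1/2}$ and $\Phi$ is the standard normal distribution function.

**Corollary 1:** Let $\phi\ge0$ be convex and non-increasing, with a Lipschitz derivative and $\phi'(0)<0$. Let $\hat w$ minimize $\mathbb E\,\phi(y\langle w,x\rangle)$ over $\mathcal S_\mu$. Over all admissible $\mu$ with a given $\Delta$, the supremum of the misclassification probability of $\hat w$ is exactly

$$\Phi\bigl(-\Delta\sqrt{1-\rho^2}\bigr).\tag{15}$$

See Appendix E for the proof. The log, quadratic hinge and smoothed hinge losses all satisfy the assumptions.

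### 6.2 Equally correlated features

Let $d$ be even, $\mathcal I=[d]$, and $H=(1-r)I+r\mathbf 1\mathbf 1^\top$ with $0<r<1$. Take $s\in\{\pm1\}^d$ with $\langle s,\mathbf 1\rangle=0$. The vectors $\mathbf 1$ and $s$ are extreme eigenvectors of $H$ that differ only in signs. Since $K^2\le\kappa$, this gives

$$K^2=\kappa=1+\frac{dr}{1-r},\qquad\rho=\frac{dr}{dr+2(1-r)}.\tag{16}$$

For $d=10$ and $r=1/2$, correct signs can forfeit $25/36$ of the gain. By (15), they can raise an error rate of 1% to about 9.9%.

The effect is collective. For $r=10/d$ with $d>10$, any single constraint has price at most $10/d$, yet all of them together have worst-case price above $25/36$.

A high price does not require correlations close to zero either. For $b=\mathbf 1+s/2$, the unconstrained gain is at least $d/(8(1-r))$. Every feasible $w$ has gain at most $\frac32\|w\|_1-\frac r2\|w\|_1^2\le9/(8r)$. Hence $p(b)\ge1-9(1-r)/(dr)$, which tends to one as $d$ grows with $r$ fixed.

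## 7. Conclusions

The worst-case cost of turning correct correlation directions into sign constraints was determined. It is governed by the canonical correlations between groups of features, and $\pi^2/4$ is the sharp factor both for comparing it with rescaled correlations and for computing it efficiently.

These results are compatible with the small-sample improvements reported in [13], because the price does not account for any reduction in estimation error. They bound what may be given up in exchange. Choosing $\mathcal I$ to balance the two effects at a given sample size is left open.

## Appendix A: Proof of Theorem 1

(ii)⇒(iii): Let $A:=\{h\in\mathcal I\mid b_hw_h<0\}$. Then $\mathrm{clip}_b(w)=w_{-A}$ and $\langle b,w_{-A}\rangle\ge\langle b,w\rangle$. Hence

$$G_b(\theta w_{-A})=\theta\langle b,w_{-A}\rangle-Q(\theta w_{-A})\ge\theta\langle b,w\rangle-\theta Q(w).\tag{A·1}$$

(iii)⇒(i): Take $w$ to be the unconstrained maximizer of $G_b$, and note that $\theta\,\mathrm{clip}_b(w)\in\mathcal S_b$.

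(i)⇒(ii): Fix $w$ and $A\subseteq\mathcal I$. Put $z:=\theta w_{-A}$, $g:=\nabla Q(z)$ and $c:=g_{-A}$. For $h\in\mathcal I$, choose $s_h\in\{\pm1\}$ with $s_hg_h\ge0$, and set $s_h:=0$ on $\mathcal I_0$.

For every $\epsilon>0$, the vector $c+\epsilon s$ is admissible, and its feasible region is $\mathcal S:=\{v\mid\forall h\in\mathcal I,\ s_hv_h\ge0\}$. By (i), $\max_{\mathcal S}G_{c+\epsilon s}\ge\theta G_{c+\epsilon s}(w)$. The map $b\mapsto\max_{\mathcal S}G_b$ is finite and convex on $\mathbb R^d$, hence continuous. Letting $\epsilon\to0$ gives

$$\max_{v\in\mathcal S}G_c(v)\ge\theta G_c(w).\tag{A·2}$$

For $v\in\mathcal S$, concavity of $G_c$ and the fact that $z$ vanishes on $A$ give

$$G_c(v)\le G_c(z)+\langle c-g,v-z\rangle=G_c(z)-\sum_{h\in A}g_hv_h\le G_c(z).\tag{A·3}$$

Therefore $G_c(z)\ge\theta G_c(w)$. Since $\langle c,z\rangle=\theta\langle c,w\rangle$, this says $Q(z)\le\theta Q(w)$.

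*q.e.d. of Theorem 1*

## Appendix B: Proofs of Theorems 2 and 3

We need two classical facts on oblique projections and reflections.

**Lemma 1:** For every $A\subseteq[d]$ and $w\in\mathbb R^d$,

$$(1-\rho_A^2)\|w_{-A}\|_H^2\le\|w\|_H^2,\qquad\|E_Aw\|_H^2\le\frac{1+\rho_A}{1-\rho_A}\|w\|_H^2.\tag{A·4}$$

If $A\ne[d]$, each is an equality for some $w\ne0$.

**Proof of Lemma 1:** The cases $A=\emptyset$ and $A=[d]$ are immediate. Otherwise write $w=u+v$ with $v=w_{-A}$, so that $E_Aw=v-u$. By (7),

$$2|\langle u,v\rangle_H|\le2\rho_A\|u\|_H\|v\|_H\le\rho_A(\|u\|_H^2+\|v\|_H^2).\tag{A·5}$$

The first bound gives $\|w\|_H^2\ge(\|u\|_H-\rho_A\|v\|_H)^2+(1-\rho_A^2)\|v\|_H^2$. The second places both $\|v\pm u\|_H^2$ between $1-\rho_A$ and $1+\rho_A$ times $\|u\|_H^2+\|v\|_H^2$. This proves (A·4). If $u_\star,v_\star$ attain (7), equality holds at $w=v_\star-\rho_Au_\star$ and at $w=v_\star-u_\star$, respectively.

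*q.e.d. of Lemma 1*

For $Q=\frac12\|\cdot\|_H^2$, condition (ii) of Theorem 1 reads $\theta\|w_{-A}\|_H^2\le\|w\|_H^2$. By Lemma 1, it holds for all $w$ and $A\subseteq\mathcal I$ exactly when $\theta\le1-\rho^2$. Hence $p_\star=\rho^2$. Lemma 1 also gives $K^2=(1+\rho)/(1-\rho)$, which is the second equality in (9).

*q.e.d. of Theorem 2*

For Theorem 3 we use the following result [6, Theorem 5.1]. Let a function be $1$-strongly convex with a $\beta$-Lipschitz gradient, and let $g$ be its negative gradient at some point. If $\|g-v\|\le\varepsilon\|g\|$ with $0\le\varepsilon<1$, then exact line search from that point along $v$ multiplies the optimality gap by at most $(\tau-1)^2/(\tau+1)^2$, where $\tau:=\beta(1+\varepsilon)/(1-\varepsilon)$.

Let $b$ be admissible, $g:=H^{-1}b$ and $v:=(1-\rho^2)\,\mathrm{clip}_b(g)\in\mathcal S_b$. Theorems 1 and 2, applied to $\frac12\|\cdot\|_H^2$, give

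$$\langle g,v\rangle_H-\tfrac12\|v\|_H^2\ge\tfrac12(1-\rho^2)\|g\|_H^2,\tag{A·6}$$

that is, $\|g-v\|_H\le\rho\|g\|_H$. In the inner product $\langle\cdot,\cdot\rangle_H$, the function $-G_b$ meets the assumptions of the quoted result, and its negative gradient at $0$ is $g$. Since $\langle g,v\rangle_H>0$, the line search from $0$ ends at a positive multiple of $v$, which is feasible. Taking $\varepsilon=\rho$ gives $\tau=\beta K^2$ and proves (10).

For equality, take a non-empty $A\subseteq\mathcal I$ with $A\ne[d]$ and $\rho_A=\rho$. Let $u_\star,v_\star$ attain (7), and put $z:=v_\star+u_\star$. Then $z$ and $E_Az=v_\star-u_\star$ are $H$-orthogonal, and $\|z\|_H^2=K^2\|E_Az\|_H^2$. The matrix

$$H':=H+(\beta-1)\frac{Hzz^\top H}{\|z\|_H^2}\tag{A·7}$$

satisfies $H\preceq H'\preceq\beta H$ and $\|z\|_{H'}^2=\beta K^2\|E_Az\|_{H'}^2$. By Theorem 2, $Q=\frac12\|\cdot\|_{H'}^2$ attains (10).

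*q.e.d. of Theorem 3*

## Appendix C: Proof of Theorem 4

Two lemmas are used. The first is a block version of the optimality condition for diagonal scaling (cf. [7], [9]). The second supplies both the extremal examples and the hard instances. For a positive semidefinite $m\times m$ matrix $M=BB^\top$, let

$$\nu(M):=\max_{s\in\{\pm1\}^m}s^\top Ms=\max_{\|\alpha\|=1}\|B\alpha\|_1^2.\tag{A·8}$$

Averaging over $s$ shows that $\nu(M)\ge\operatorname{tr}M$.

**Lemma 2:** Suppose that $\kappa>1$ and that $W=I$ attains (11). Let $\mathcal U$ and $\mathcal V$ be the eigenspaces of $H$ for the eigenvalues $\kappa$ and $1$. There are positive semidefinite matrices $U,V$ of trace one, with ranges in $\mathcal U,\mathcal V$ respectively, that have the same diagonal and the same $\mathcal I_0\times\mathcal I_0$ block.

**Lemma 3:** Let $M\succeq0$ be $m\times m$ with $M\mathbf 1=0$, and let $J:=\mathbf 1\mathbf 1^\top$. Put $F_1:=M\otimes J$ and $F_2:=J\otimes M$. For $a>0$, the matrix $H_a:=(I+aF_1)(I+aF_2)^{-1}$ is symmetric positive definite. With $d=m^2$, $\mathcal I=[d]$ and $\nu=\nu(M)$, it satisfies

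$$|K-a\nu|\le2\sqrt{am\nu}+1.\tag{A·9}$$

**Proof of Lemma 2:** Both eigenspaces are non-zero, since otherwise a multiple of $I$ would improve on $\kappa$. Consider all differences $U-V$ of positive semidefinite matrices of trace one with the stated ranges. They form a compact convex set, and we must show that it meets $\mathcal W^\perp$.

If it does not, separation yields $Z\in\mathcal W$ with $u^\top Zu>v^\top Zv$ for all unit vectors $u\in\mathcal U$ and $v\in\mathcal V$. After subtracting a multiple of $I$, we may assume that $Z$ is positive definite on $\mathcal U$ and negative definite on $\mathcal V$. For $W_t:=I+tZ\in\mathcal W$,

$$\kappa W_t-H=(\kappa I-H)+t\kappa Z,\qquad H-W_t=(H-I)-tZ.\tag{A·10}$$

Each right-hand side is a positive semidefinite matrix plus $t$ times a matrix that is positive definite on its kernel. By the Schur complement criterion, both are positive definite for small $t>0$. Then $W_t\preceq H\preceq cW_t$ for some $c<\kappa$, contradicting (11).

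*q.e.d. of Lemma 2*

**Proof of Lemma 3:** Since $MJ=JM=0$, we have $F_1F_2=F_2F_1=0$. The two matrices thus have a common orthonormal eigenbasis, with eigenvalue pairs $f_1,f_2\ge0$ satisfying $f_1f_2=0$. The corresponding eigenvalue of $H_a$ is $(1+af_1)/(1+af_2)>0$. Its square root differs from $\sqrt{af_1}$ by at most one. Together with the symmetric statement for the inverse, this gives

$$\|H_a^{1/2}-\sqrt aF_1^{1/2}\|\le1,\qquad\|H_a^{-1/2}-\sqrt aF_2^{1/2}\|\le1.\tag{A·11}$$

Also $\|F_1\|=\|F_2\|=m\|M\|\le m\nu$. Hence, for every diagonal sign matrix $E$,

$$\|H_a^{1/2}EH_a^{-1/2}-aF_1^{1/2}EF_2^{1/2}\|\le2\sqrt{am\nu}+1.\tag{A·12}$$

Write $F_1=B_1B_1^\top$ and $F_2=B_2B_2^\top$, where $B_1:=B\otimes\mathbf 1$ and $B_2:=\mathbf 1\otimes B$. Index the diagonal entries $e_{ij}$ of $E$ by $(i,j)\in[m]^2$. Then

$$\|F_1^{1/2}EF_2^{1/2}\|=\|B_1^\top EB_2\|=\max_{\|\alpha\|=\|\alpha'\|=1}\sum_{i,j}e_{ij}(B\alpha)_i(B\alpha')_j.\tag{A·13}$$

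Maximizing over the signs $e_{ij}$ turns the sum into $\|B\alpha\|_1\|B\alpha'\|_1$, whose maximum is $\nu$. With (A·12), this proves (A·9).

*q.e.d. of Lemma 3*

*Upper bound.* Let $W$ attain (11). For $A\subseteq\mathcal I$ we have $E_AWE_A=W$, so

$$\|E_Aw\|_H^2\le\kappa\|E_Aw\|_W^2=\kappa\|w\|_W^2\le\kappa\|w\|_H^2.\tag{A·14}$$

Hence $K^2\le\kappa$ and $\Omega\le\bar\Omega$. Equality holds in example (16).

*Lower bound.* We may assume $\kappa>1$. The matrix $W^{-1/2}$ commutes with every $E_A$ for $A\subseteq\mathcal I$, and congruence by it maps $\mathcal W$ onto itself. Replacing $H$ by $W^{-1/2}HW^{-1/2}$ therefore changes neither $K$ nor $\kappa$, and we may assume $W=I$.

Let $T:=H^{1/2}E_AH^{-1/2}$ with $A\subseteq\mathcal I$. Since $T^{-1}=T$, its singular values $\sigma$ lie in $[1/K,K]$, and

$$(T-T^\top)^\top(T-T^\top)=T^\top T+(T^\top T)^{-1}-2I.\tag{A·15}$$

This matrix has eigenvalues $(\sigma-1/\sigma)^2$, so $\|T-T^\top\|\le K-1/K$. For all $u\in\mathcal U$, $v\in\mathcal V$ and $A\subseteq\mathcal I$, it follows that

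$$\Bigl(\sqrt\kappa-\frac1{\sqrt\kappa}\Bigr)u^\top E_Av=u^\top(T-T^\top)v\le\Bigl(K-\frac1K\Bigr)\|u\|\|v\|.\tag{A·16}$$

Take $U,V$ from Lemma 2. We construct jointly Gaussian vectors $u\sim N(0,U)$ and $v\sim N(0,V)$ that coincide on $\mathcal I_0$. First draw the entries in $\mathcal I_0$ from their common marginal law. Then complete $u$ and $v$ independently from their conditional laws. Almost surely $u\in\mathcal U$ and $v\in\mathcal V$, and $\mathbb E\|u\|\|v\|\le1$ by the Cauchy–Schwarz inequality.

For $h\in\mathcal I$, the entries $u_h,v_h$ have the same variance $U_{hh}$. If it is positive and their correlation is $r$, the standard formula for Gaussian absolute moments gives

$$\mathbb E|u_hv_h|=\frac2\pi U_{hh}\bigl(\sqrt{1-r^2}+r\arcsin r\bigr)\ge\frac2\pi U_{hh},\tag{A·17}$$

because $\sqrt{1-r^2}\ge1-r^2$ and $r\arcsin r\ge r^2$. The final bound is trivial when $U_{hh}=0$. For the random set $A:=\{h\in\mathcal I\mid u_hv_h<0\}$,

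$$\mathbb E\,u^\top E_Av=\sum_{h\in\mathcal I}\mathbb E|u_hv_h|+\sum_{h\in\mathcal I_0}U_{hh}\ge\frac2\pi.\tag{A·18}$$

Taking expectations in (A·16) yields $\frac2\pi(\sqrt\kappa-1/\sqrt\kappa)\le K-1/K$, which is the left inequality in (13).

*Optimality of $4/\pi^2$.* We apply Lemma 3 to the sphere example familiar from the little Grothendieck inequality. Fix $\eta>0$. If $z$ is uniform on the unit sphere of $\mathbb R^k$ and $\|\alpha\|=1$, then $k(\mathbb E|\langle z,\alpha\rangle|)^2\to2/\pi$ as $k\to\infty$.

Let the rows of $B$ be $m/2$ independent copies of $z$ together with their negatives. The function $\alpha\mapsto\|B\alpha\|_1/m$ is 1-Lipschitz, so the law of large numbers holds uniformly on the sphere. Taking first $k$ and then $m$ large, we obtain $M=BB^\top$ with unit diagonal, rank at most $k$, $M\mathbf 1=0$, and

$$\nu(M)\le(2/\pi+\eta)\,d/k,\qquad d=m^2.\tag{A·19}$$

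The matrices $F_1$ and $F_2$ have unit diagonals and rank at most $k$. Therefore

$$\operatorname{tr}(H_aF_1)\ge a\operatorname{tr}F_1^2\ge\frac{ad^2}k,\qquad\operatorname{tr}(H_aF_2)=\operatorname{tr}\bigl((I+aF_2)^{-1}F_2\bigr)\le\frac ka.\tag{A·20}$$

If a diagonal $W$ satisfies $W\preceq H_a\preceq\kappa W$, then

$$\operatorname{tr}(H_aF_1)\le\kappa\operatorname{tr}(WF_1)=\kappa\operatorname{tr}(WF_2)\le\kappa\operatorname{tr}(H_aF_2).\tag{A·21}$$

Hence $\sqrt\kappa\ge ad/k$. Lemma 3 gives $K\le(2/\pi+\eta)ad/k+O(\sqrt a)$ as $a\to\infty$. Thus $\limsup_{a\to\infty}\Omega/\bar\Omega\le(2/\pi+\eta)^2$, and $\eta$ was arbitrary.

*q.e.d. of Theorem 4*

## Appendix D: Proof of Theorem 5

*Algorithm.* If $H\in\mathcal W$, then $\Omega=p_\star=0$. Otherwise, consider the semidefinite program

$$1/\kappa=\max\{t\ge0\mid\exists W\in\mathcal W,\ tH\preceq W\preceq H\}.\tag{A·22}$$

Let $L$ be the input length. The extreme eigenvalues $\ell_{\min},\ell_{\max}$ of $H$ lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. The feasible set lies in a ball of radius $2^{\mathrm{poly}(L)}$. It contains a ball of radius $2^{-\mathrm{poly}(L)}$ around $(t,W)=(\ell_{\min}/(4\ell_{\max}),\ell_{\min}I/2)$. The ellipsoid method therefore finds $1/\kappa$ to polynomially many bits in polynomial time.

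Some entry $H_{hj}$ with $h\in\mathcal I$ and $j\ne h$ is non-zero, so

$$1+\frac{2|H_{hj}|}{\sqrt{H_{hh}H_{jj}}}\le1+2\rho\le K^2\le\kappa\le\frac{\ell_{\max}}{\ell_{\min}}.\tag{A·23}$$

Polynomially many bits thus determine $\bar\Omega$ and $1-\bar p$ to any constant relative accuracy. Inequalities (13) and (14) give the claimed factors.

*Hardness.* We use the real case of [4, Theorem 1.3], in its quadratic form: for every constant $1\le c'<\pi/2$, it is NP-hard to approximate $\nu(M)$ within the factor $c'$, given a rational positive semidefinite matrix $M\ne0$.

Replacing $M$ by $\begin{pmatrix}M&-M\\-M&M\end{pmatrix}$ multiplies $\nu$ by four, because a convex function on a cube is maximized at a vertex. We may therefore assume $M\mathbf 1=0$.

Let $m$ be the order of $M$, fix a small rational $\eta>0$, and set $a:=m/(\eta^2\operatorname{tr}M)$. The matrix $H_a$ of Lemma 3 is rational and computable in polynomial time. Since $a\nu\ge m/\eta^2$, inequality (A·9) gives $|K/(a\nu)-1|\le2\eta+\eta^2$. Consequently both

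$$\Omega=\frac{(K-1/K)^2}4\quad\text{and}\quad\frac1{1-p_\star}=\frac{(K+1/K)^2}4\tag{A·24}$$

equal $(1+O(\eta))a^2\nu^2/4$, with an absolute implied constant. Approximating $\Omega$ or $1-p_\star$ within a factor $c$ therefore approximates $\nu$ within $(1+O(\eta))\sqrt c$. If $c<\pi^2/4$, this is below $\pi/2$ for sufficiently small $\eta$.

*q.e.d. of Theorem 5*

## Appendix E: Proof of Corollary 1

Since $yx\sim N(\mu,H)$, the expected loss equals $\mathbb E\,\phi(\langle\mu,w\rangle+\|w\|_H\xi)$ with $\xi\sim N(0,1)$. It is coercive, because $\phi(s)\ge|\phi'(0)|\max(-s,0)$ and $yx$ has full support. Hence $\hat w$ exists. It is non-zero because $\mu$ is a feasible descent direction at $0$.

For fixed $\|w\|_H>0$, the expected loss is strictly decreasing in $\langle\mu,w\rangle$. As $\mathcal S_\mu$ is a cone, $\hat w$ maximizes $R(w):=\langle\mu,w\rangle/\|w\|_H$ over its non-zero elements. The misclassification probability of $\hat w$ is $\Phi(-R(\hat w))$.

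Now take $Q=\frac12\|\cdot\|_H^2$ in (5). The maximum of $G_\mu$ on the ray through $w$ is $\frac12\max(R(w),0)^2$, and its unconstrained maximum is $\frac12\Delta^2$. Hence $R(\hat w)=\Delta\sqrt{1-p(\mu)}$. Since $p(\mu)$ is unchanged by positive scaling of $\mu$, its supremum for a given $\Delta$ is $\rho^2$ by Theorem 2.

*q.e.d. of Corollary 1*

## References

[1] F. L. Bauer. Optimally scaled matrices. *Numerische Mathematik*, 5:73–87, 1963.

[2] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12(3):811–833, 2002.

[3] P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10(6):989–1010, 2004.

[4] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017. Theorem numbering as in arXiv:1412.4413.

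[5] S. Chatterjee, T. Hastie, and R. Tibshirani. Univariate-guided sparse regression. arXiv:2501.18360, 2025.

[6] E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 11:1185–1199, 2017. arXiv:1606.09365.

[7] G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proceedings of the American Mathematical Society*, 6:340–345, 1955.

[8] T. Kato, A. Kobayashi, W. Oishi, S. Kadoya, S. Okabe, N. Ohta, M. Amarasiri, and D. Sano. Sign-constrained linear regression for prediction of microbe concentration based on water quality datasets. *Journal of Water and Health*, 17(3):404–415, 2019.

[9] C. McCarthy and G. Strang. Optimal conditioning of matrices. *SIAM Journal on Numerical Analysis*, 10:370–388, 1973.

[10] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7:1607–1631, 2013.

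[11] M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7:3004–3056, 2013.

[12] K. Tajima, K. Tsuchida, E. R. R. Zara, N. Ohta, and T. Kato. Learning sign-constrained support vector machines. In *25th International Conference on Pattern Recognition*, 2021.

[13] Y. Takada, R. Mochida, M. Nakajima, S. Kadoya, D. Sano, and T. Kato. Stochastic dual coordinate ascent for learning sign constrained linear predictors. *IEICE Transactions on Information and Systems*, 2024. doi:10.1587/transinf.2023EDP7139.

[14] A. Tselishchev. Rescaling of unconditional Schauder frames in Hilbert spaces and completely bounded maps. arXiv:2508.02802, 2025.
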